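# Optimization with Orthogonality Constraint in Schatten Norms: a Multiscale Submanifold Method and a Threshold for Almost Linear-Time Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Random submanifold descent makes one step on the Stiefel manifold $\mathrm{St}(n,p)$ cheap, but its total cost bound does not improve on Riemannian gradient descent. We show that the possible saving depends on the norm used to measure stationarity. For an objective with gradient and Hessian bounded by $L$ and initial gap $\Delta$, put $K=L\Delta/\epsilon^2$. For every $q\in[2,\infty]$, we give a submanifold method of random dimension that reduces the Schatten-$q$ norm of the Riemannian gradient to $O(\epsilon)$ in time
$$K\cdot np\cdot p^{(\omega-3+2/q)_+}\cdot n^{o(1)},$$
plus $O(K\log 2p)$ gradient evaluations. Here $\omega$ is the exponent of integer matrix multiplication on a word RAM. An average step therefore takes almost linear time when $q\ge 2/(3-\omega)$, which by the recent bound $\omega\le 9/4$ includes all $q\ge 8/3$.

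We prove lower bounds for randomized first-order methods whose output is feasible to inverse-polynomial accuracy and essentially no worse than the starting point. For $n=p$, our exponent of $n$ is optimal among time bounds linear in $K$, so the threshold is sharp. For $\Delta\le L$ and $K$ in a polynomial range, a method that queries only nearly feasible points costs as much as $\Omega(Kp^{2/q-1})$ independent matrix products, up to $n^{o(1)}$. In the same range, the optimal flop count for methods built from plane rotations is $Knp^{1+2/q}$, up to logarithms.

## 1. Introduction

We study the total cost of finding an approximate stationary point of
$$\min_{X\in\mathbb R^{n\times p}:\ X^\top X=I_p}F(X).\tag{1}$$
Eigenspace computation, Procrustes alignment and the training of orthogonal layers all have this form. Riemannian gradient descent (RGD) needs $O(K)$ steps, where $K=L\Delta/\epsilon^2$ (Boumal et al., 2019). Without the constraint, a step would cost $O(np)$ once the gradient is known. With it, a step includes a full matrix product.

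Han, Poirion and Takeda (2025) reduce this cost by rotating $X$ only within a random low-dimensional subspace of $\mathbb R^n$. Their method, RSDM, pays for its cheaper steps with more of them. Its total bound is $O(Kn^3)$, which ties with RGD when $p=\Omega(n)$ and is worse otherwise. This leaves open whether submanifold steps can lower the total cost at all, and by how much.

Our contributions are the following.

- **A faster method.** We choose the submanifold from a sketch of the gradient and draw its *dimension* from a power law. For Schatten-$q$ stationarity with $q\ge2$, this keeps the iteration bound of RGD up to a logarithm. The schoolbook cost is $\tilde O(Knp^{1+2/q})$ for all $n\ge p$, against $O(Knp^2)$ for RGD.
- **A sharp threshold.** For $n=p$, the best exponent $\tau$ in a time bound $O(Kn^\tau)$ is exactly $\max\{2,\omega-1+2/q\}$. This is unconditional. It covers all randomized first-order methods that meet the output requirement of Definition 5.2.
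- **A lower bound for long runs.** For $\Delta\le L$ and a polynomial range of $K$, any method that queries only nearly feasible points can be used to compute $\Omega(Kp^{2/q-1})$ unrelated matrix products exactly. Its internal operations are unrestricted.
- **A flop bound for rotation methods.** In the same range, methods built from plane rotations need $\tilde\Omega(Knp^{1+2/q})$ flops, however the rotations are chosen. This class contains coordinate descent and both versions of RSDM.

### 1.1 Related Works

Cheap updates for (1) include coordinate and subspace steps (Shalit and Chechik, 2014; Gutman and Ho-Nguyen, 2023), sparse random generators (Choromanski et al., 2020), and infeasible landing steps with or without sketching (Ablin and Peyré, 2022; Goyens et al., 2026). The update closest to ours is that of Kiani et al. (2022), who exponentiate a gradient approximation of fixed low rank. Li et al. (2026) study Stiefel steps in several unitarily invariant norms, including low-rank steps. Our sketch is standard subspace iteration (Halko et al., 2011), and drawing a random level resembles the estimators of Rhee and Glynn (2015). We are not aware of an earlier version of the cost bounds above.

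Our hard function builds on the chains of Carmon et al. (2020) and the smooth gates of Arjevani et al. (2023). Those works count queries, not running time. Reductions from matrix multiplication to problems of linear algebra appear in Bürgisser et al. (1991) and Musco et al. (2018). Jiang et al. (2023) use iterative refinement to amplify accuracy within a reduction, as we do.

## 2. Preliminaries

The Riemannian gradient on $\mathrm{St}(n,p)$ is $\xi=\nabla F(X)-X\,\mathrm{sym}(X^\top\nabla F(X))$. As in RSDM, we work with the gradient of $U\mapsto F(UX)$ on the orthogonal group at the identity,
$$W(X)=\tfrac12\big(\nabla F(X)X^\top-X\nabla F(X)^\top\big).$$
This matrix is skew-symmetric and has rank at most $2p$. On the manifold, $W=\frac12(\xi X^\top-X\xi^\top)$ and $\xi=(2I-XX^\top)WX$. Hence $\|W\|_q\le\|\xi\|_q\le2\|W\|_q$. For eigenspace problems, $\|\xi\|_\infty$ is a constant multiple of the usual operator-norm residual.

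**Cost model.** Time is worst-case time on a randomized word RAM with $O(\log n)$-bit words. Matrix entries are fixed-point numbers with $\mathrm{polylog}\,n$ bits. A query writes all $np$ entries of a matrix $X$ and receives $F(X)$ and $\nabla F(X)$, rounded to the requested precision. The oracle's own work is not charged. Fixed parameters such as $q$ are available to any needed precision.

Let $\omega$ be the infimum of the $\tau$ for which this machine can multiply $n\times n$ zero-one matrices over $\mathbb Z$ in time $O(n^\tau)$, with probability at least $2/3$. Splitting entries into bits and repeating gives the same exponent for $\mathrm{polylog}\,n$-bit entries and high success probability.

Let $\omega_a$ be the exponent of bilinear algorithms over $\mathbb Q$ for $p\times p^a$ by $p^a\times p$ products. It is unchanged by permuting the three dimensions (Bürgisser et al., 1997). We have $\omega\le\omega_1<2.372$ (Alman et al., 2025), and recent preprints prove $\omega_1\le9/4$ (OpenAI, 2026; Pass, 2026). No proof below depends on these values.

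**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_q$ for the Schatten norm, and $\sigma_r$ for the $r$-th largest singular value. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. An upper bound containing $n^{o(1)}$ can be attained with $O(n^\eta)$ in its place, for every fixed $\eta>0$.

## 3. Multiscale Submanifold Descent

An update of rank $O(r)$, aligned with the leading singular vectors of $W$, decreases $F$ by at least a multiple of $r\sigma_r^2/L$. The best rank depends on the unknown spectrum of $W$, so we draw it at random. Put
$$\mathcal R=\{1,2,4,\dots\}\cap[1,\min\{2p,n\}],\qquad H=\sum_{r\in\mathcal R}r^{2/q-1},$$
$$j=\lceil\log_2(8n^{5/2})\rceil,\qquad \vartheta=\frac{\epsilon^2}{400p},\qquad \beta=\frac{\vartheta^{2j}}{16n^3}.$$
Then $H\le2+\log_2p$, and $H=O_q(1)$ when $q>2$.

> **Algorithm 1: multiscale submanifold descent (MSDM).**
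> Start from $X_0\in\mathrm{St}(n,p)$. For $k=0,1,\dots$:
> 1. Query $\nabla F(X_k)$ and keep $W=W(X_k)$ in factored form.
> 2. Draw $r\in\mathcal R$ with probability $r^{2/q-1}/H$, and a standard Gaussian $\Gamma\in\mathbb R^{n\times r}$.
> 3. Compute $Y=(W^\top W)^j\Gamma$, and let $\Pi=Y(Y^\top Y+\beta I)^{-1}Y^\top$.
> 4. With $\Omega=\frac12(W\Pi+\Pi W)$, set $X_{k+1}=\exp(-\Omega/(3L))X_k$.

The exponential is the identity on the orthogonal complement of $\mathrm{range}[Y,WY]$. The update therefore has the RSDM form, with a subspace of dimension at most $2r$. The regularizer $\beta$ is needed only for finite precision.

## 4. Sampling Strategy and Complexities

The matrices $W$, $\Pi$ and $\Omega$ are never formed. With $E=WY(Y^\top Y+\beta I)^{-1}$, we have $\Omega=\frac12(EY^\top-YE^\top)$. Also, $\exp(AB^\top)=I+A\varphi(B^\top A)B^\top$ for $\varphi(x)=(e^x-1)/x$. So operations other than sums and products involve only matrices of order at most $2r$.

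**Schoolbook products.** A step with parameter $r$ costs $O(npr\log n)$ flops. Averaging over $r$ gives $\tilde O(np^{1+2/q})$.

**Fast products.** Cutting all factors into $r\times r$ blocks gives time $np\,r^{\omega-2}n^{o(1)}$; Appendix A.3 treats rounding. The expected time per step is therefore
$$\frac{np\,n^{o(1)}}{H}\sum_{r\in\mathcal R}r^{\omega-3+2/q}\le np\,p^{(\omega-3+2/q)_+}n^{o(1)}.\tag{2}$$
When $n=\lceil p^a\rceil$, we may use blocks of size $\lceil r^a\rceil\times r$ instead. This replaces $\omega-2$ by $\gamma_a:=\omega_a-a-1$.

## 5. Theoretical Guarantees

All proofs are in Appendix A.

**Assumption 5.1.** $F$ is $C^2$. Whenever $\|X\|_\infty\le2$, we have $\|\nabla F(X)\|\le L$ and $\|\nabla^2F(X)[U]\|\le L\|U\|$ for all $U$. Also, $F(X_0)-\min_{\mathrm{St}(n,p)}F\le\Delta$.

Throughout, $q\in[2,\infty]$ is fixed, $\epsilon\le L$, and $K=L\Delta/\epsilon^2\ge1$. Both $K$ and $L/\epsilon$ are at most a fixed power of $n$.

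**Definition 5.2.** Put $\nu=\epsilon^2/(L^2n^3)$. A matrix $X$ is *nearly feasible* if $\|X^\top X-I\|\le\nu$. It is a *solution* if, in addition,
$$\|W(X)\|_q\le\epsilon\qquad\text{and}\qquad F(X)\le F(X_0)+\epsilon^2/L.$$
A *method* returns a solution with probability at least $2/3$ for every $F$ satisfying Assumption 5.1. It is a *feasible method* if this success event also includes that all its queries are nearly feasible. The output counts as a query.

The condition on $F(X)$ excludes answers such as a distant maximizer. Every descent method satisfies it.

**Lemma 5.3.** Under Assumption 5.1, let $\|X\|_\infty\le1.3$, $W=W(X)$, $0\preceq\Pi\preceq I$ and $\Omega=\frac12(W\Pi+\Pi W)$. Then
$$F(e^{-\Omega/(3L)}X)\le F(X)-\frac{\mathrm{tr}(W^\top W\Pi)}{6L}.$$

**Lemma 5.4.** For fixed $W$ and $r$, the matrix $\Pi$ in Algorithm 1 satisfies $\mathbb E\,\mathrm{tr}(W^\top W\Pi)\ge r(\sigma_r(W)^2-\vartheta)/16$.

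### 5.1 Main Results

Write $q_*=2/(3-\omega)$. The bound $\omega<2.372$ gives $q_*<3.19$, and $\omega\le9/4$ gives $q_*\le8/3$.

*Table 1. Total cost up to $n^{o(1)}$ factors. The cited results give the parameter ranges of the lower bounds.*

| Setting | RGD | MSDM | MSDM is optimal among |
|---|---|---|---|
| Schoolbook products, $n\ge p$ | $Knp^2$ | $Knp^{1+2/q}$ | rotation methods (Theorem 5.11) |
| Fast products, $n=p$, $q\le q_*$ | $Kn^\omega$ | $Kn^{\omega-1+2/q}$ | time bounds linear in $K$ (Theorem 5.9) |
| Fast products, $n\ge p$, $q\ge q_*$ | $Knp^{\omega-1}$ | $Knp$ | all methods (Theorem 5.7) |

#### 5.1.1 Convergence and Total Cost

**Theorem 5.5.** Under Assumption 5.1, MSDM never increases $F$, and
$$\frac1k\sum_{i<k}\mathbb E\|W(X_i)\|_q^2\le\frac{96HL\Delta}{k}+\frac{\epsilon^2}{100}.$$
It yields a method with $O(HK)$ queries and time $Knp\,p^{(\omega-3+2/q)_+}n^{o(1)}$. This is a feasible method. With schoolbook products, its cost is $\tilde O(Knp^{1+2/q})$.

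**Remark 5.6 (Total complexity against RGD and RSDM).** For $q=2$, MSDM matches RGD up to logarithms for every $p\le n$. This removes the restriction $p=\Omega(n)$ noted by Han et al. For $q>2$, its schoolbook bound is smaller by a factor of $p^{1-2/q}$. The proof uses only $\|\nabla F\|_\infty\le L$ in place of $\|\nabla F\|\le L$.

#### 5.1.2 Lower Bounds

From now on, $X_0=\binom{I_p}{0}$ and $n$ is sufficiently large.

**Theorem 5.7.** Suppose $\Delta\le L$.

1. Every method makes $\Omega(\min\{K,n/\log n\})$ queries in the worst case. In particular, it needs time $\Omega(Knp)$ when $K\le n/\log n$.
2. For every $\eta>0$ there is $c>0$ with the following property. Let $p\ge6$, and let $N$ be an integer with
$$1\le N\le c\min\{Kp^{2/q-1},\ np/\log n\}.\tag{3}$$
If a feasible method runs in time $\mathcal T$, then any $N$ products $A_t^\top B_t$ with $A_t,B_t\in\{0,1\}^{n\times p}$ can be computed exactly, with high probability, in total time $O(n^\eta\mathcal T)$. For $N=1$, this holds for every method, feasible or not.

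**Remark 5.8 (Proof technique).** The equation $X^\top X=I$ implies that the Gram matrix of $X-X_0$ can be read from the top block of $X$. We build an objective that is cheap to evaluate and forces every method to pass near $N$ prescribed matrices. Each visit reveals a product of two slightly wrong factors. A recursion on the errors then recovers the exact products.

### 5.2 The Threshold for Almost Linear-Time Steps

**Theorem 5.9.** Let $n=p$. The infimum of the $\tau$ for which some method runs in time $O(Kn^\tau)$, for all admissible parameters, is
$$\max\{2,\ \omega-1+2/q\}.$$
Thus time $Kn^{2+o(1)}$ is attainable if and only if $q\ge2/(3-\omega)$.

Theorem 5.9 leaves open whether long runs can be cheaper per step. The next result rules this out for feasible methods, unless the word RAM multiplies matrices polynomially faster than every bilinear algorithm.

**Theorem 5.10.** Fix $a\ge1$ and $1-2/q<\kappa<a+2-2/q$. Let $n=\lceil p^a\rceil$, $\Delta=L$ and $K=\Theta(p^\kappa)$. MSDM runs in time $Knp\,p^{(\gamma_a-1+2/q)_++o(1)}$.

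Suppose a feasible method runs in time $O(Knp\,p^{\gamma_a-1+2/q-c})$ for some $c>0$. Then $P\times P^a$ by $P^a\times P$ zero-one products can be computed in randomized time $O(P^{\omega_a-c'})$ for some $c'>0$.

### 5.3 Rotation Methods

A *planar step* multiplies $X$, on either side, by an orthogonal matrix that acts on two coordinates. It costs $\Omega(p)$ flops in dense arithmetic. A *rotation method* starts at $X_0$, moves only by planar steps, queries only its current matrix, and returns one of its iterates. We allow it exact real arithmetic, free queries and unlimited side computation.

**Theorem 5.11.** There is $c>0$ such that, if $\Delta\le L$, $p\ge6$ and (3) holds, every rotation method needs $\Omega(Nnp/\log n)$ planar steps in the worst case. It therefore needs $\Omega(Knp^{1+2/q}/\log n)$ flops when
$$c^{-1}p^{1-2/q}\le K\le np^{2-2/q}/\log n.$$

An orthogonal update of $r$ rows factors into $O(r^2)$ planar steps. An update within an arbitrary $r$-dimensional subspace is a product of at most $r$ reflections, hence of $O(nr)$ planar steps. Applying these updates in the usual way costs $\Theta(pr^2)$ and $\Theta(npr)$, so the flop bound covers RSDM and MSDM. For $q=2$ and $p=\Theta(n)$, in this range, no rule for choosing rows improves the $O(Kn^2/r^2)$ iteration bound of RSDM by more than a logarithm.

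## 6. Conclusion

Submanifold steps of random dimension lower the schoolbook cost bound for (1) by a polynomial factor in every Schatten norm with $q>2$. For $q\ge2/(3-\omega)$, fast products reduce the overhead of the constraint to $n^{o(1)}$. On the orthogonal group, no smaller $q\ge2$ has this property.

**Limitation.** The lower bounds assume $\Delta\le L$ and the stated ranges of $K$. For methods that query infeasible points, we prove the hardness of one product, not of one per stage. The results are asymptotic, and we make no claim about practical speed.

## A. Proofs

### A.1 Proof of Lemma 5.3

Put $g=\mathrm{tr}(W^\top W\Pi)$. Since $W$ is skew-symmetric, so is $\Omega$. Moreover, $\langle W,\Omega\rangle=g$ and $\|\Omega\|^2\le\|W\Pi\|^2\le g$.

Along $X(t)=e^{-t\Omega}X$, the derivative of $F$ at $t=0$ is $-g$. The second derivative is at most
$$L\|\Omega X(t)\|^2+\|\nabla F(X(t))\|_\infty\|\Omega^2X(t)\|_1\le(1.69+1.3)L\|\Omega\|^2\le3Lg.$$
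Taylor's theorem at $t=1/(3L)$ gives the claim. ∎

### A.2 Proof of Lemma 5.4

Let $M=W^\top W$ and $\lambda=\sigma_r(W)^2$. The trace is nonnegative, so we may assume $\lambda\ge\vartheta$.

Let $U$ hold $r$ leading eigenvectors of $M$. Then $U^\top\Gamma$ is a square Gaussian matrix. The distance from one of its columns to the span of the others is distributed as $|N(0,1)|$. With probability at least $3/4$, all these distances exceed $1/(4r)$. Their reciprocals are the row norms of the inverse, so then $\sigma_{\min}(U^\top\Gamma)\ge1/(4r^{3/2})$. By Markov's inequality, $\|\Gamma\|\le2\sqrt{nr}$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and we assume them.

For any $v$, split $y=Yv$ according to the eigenvalues of $M$. The part with eigenvalues at least $\lambda/2$ has norm at least $\lambda^j\|v\|/(4r^{3/2})$. The other part has norm at most $2\sqrt{nr}(\lambda/2)^j\|v\|$, which is no larger by the choice of $j$. Hence
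$$y^\top My\ge\lambda\|y\|^2/4,\qquad \sigma_{\min}(Y)^2\ge\lambda^{2j}/(16r^3)\ge\beta.$$
So $\Pi$ dominates half the orthogonal projector onto the $r$-dimensional range of $Y$, and $\mathrm{tr}(M\Pi)\ge r\lambda/8$. Taking expectations proves the lemma. ∎

### A.3 Proof of Theorem 5.5

For finite $q$, grouping singular values dyadically gives $\|W\|_q^q\le\sum_{r\in\mathcal R}r\sigma_r^q$. Since $2/q\le1$,
$$\|W\|_q^2\le\sum_{r\in\mathcal R}r^{2/q}\sigma_r^2,$$
and this also holds for $q=\infty$. Furthermore, $\sum_r r^{2/q}\vartheta\le4p\vartheta=\epsilon^2/100$. Lemmas 5.3 and 5.4 give
$$\mathbb E[F(X_k)-F(X_{k+1})\mid X_k]\ge\frac1{96HL}\Big(\|W(X_k)\|_q^2-\frac{\epsilon^2}{100}\Big).$$
Summing over $k$ proves the stated inequality.

Run $\lceil10^4HK\rceil$ steps and return a uniformly random one of the queried iterates. By Markov's inequality, it fails to be a solution with probability at most $0.02$. Aborting at ten times the expected cost adds at most $0.1$. Section 4 gives the cost bounds.

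**Finite precision.** Scale so that $L=1$. Skip any step with $\|\Gamma\|>2\sqrt{nr}$; Lemma 5.4 did not use such steps. Then $\|Y\|$ and $1/\beta$ are at most $2^{\mathrm{polylog}\,n}$.

Let $B=Y^\top Y+\beta I$ and choose $\alpha=2^{-\mathrm{polylog}\,n}\le1/\|B\|$. The product
$$\alpha\prod_{i<l}\big(I+(I-\alpha B)^{2^i}\big)=B^{-1}\big(I-(I-\alpha B)^{2^l}\big)$$
approximates $B^{-1}$ to any accuracy $2^{-\mathrm{polylog}\,n}$, with $l=\mathrm{polylog}\,n$. Since $\|\Omega\|_\infty/3\le1$, the exponential can be applied to $X$ with $\mathrm{polylog}\,n$ Taylor terms.

A step is thus a chain of $\mathrm{polylog}\,n$ sums and products of matrices of norm at most $2^{\mathrm{polylog}\,n}$. Each operation amplifies an error below one by at most $2^{\mathrm{polylog}\,n}$. So $\mathrm{polylog}\,n$ bits for the inputs and the arithmetic reproduce the exact step from the stored iterate to within $n^{-C}$, for any fixed $C$.

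The exact step preserves $X^\top X$, so feasibility errors only add up over the steps. The same is true of errors in the descent inequality. There are polynomially many steps, so both totals are negligible for large $C$. ∎

### A.4 A Function That Forces Prescribed Visits

Fix a power of two $\delta\le1/32$, a power of four $m$, and $N\ge1$. The variables are $x=(y_1,\dots,y_{N-1},z)$ with $y_t\in\mathbb R^m$. The function depends on *keys* $v_t\in\{\pm m^{-1/2}\}^m$ and on *targets* $P_1,\dots,P_N$ for $z$, with $\|P_t\|\le1$.

Let $b(u)=(1-u)_+^3$. Let $\phi(u)$ equal $6u^5-15u^4+10u^3$ on $[0,1]$, zero to the left and one to the right. Put $\rho(u)=\int_0^u\phi(u'-1)\,du'$. All three functions are $C^2$. Define
$$d_t=\|y_t-v_t\|^2,\qquad \ell_t=\|z-P_t\|^2,\qquad e_t=1-b(2d_t),\qquad E_t=\sum_{i\le t}e_i,$$
$$\chi_t=\phi(2-8E_{t-1})\,\phi(4e_t-1),\qquad \psi_t=b(\ell_t/16)+b(\ell_t/\delta^2)\,b(d_t/16).$$
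For the last stage, use $e_N=1$ and $\psi_N=b(\ell_N/16)$ instead. Set
$$f(x)=2+\rho(\|z\|^2)+\sum_{t<N}\big[\rho(\|y_t\|^2)+16e_t\big]-\sum_{t\le N}\chi_t\psi_t.$$
The factor $\chi_t$ selects the first missing key. The term $\psi_t$ pulls $z$ toward $P_t$, and it reveals $v_t$ only when $z$ is within $\delta$ of $P_t$.

**Lemma A.1.** There is $\Lambda=O(\delta^{-2})$, with $\Lambda\ge1$, such that:

1. $f(x)\ge\max\{0,\|x\|^2-2N\}$, $f(0)\le16N$ and $\|\nabla^2f\|_\infty\le\Lambda$.
2. At every point, $\nabla_zf=\alpha z-\alpha'P_t$ for some $t$ and some $0\le\alpha'\le\alpha\le\Lambda$.
3. If $\|\nabla f(x)\|<\delta/30$, then $d_t<1/2$ for all $t<N$, and $\ell_N<\delta^2$.
4. $f$ and $\nabla f$ can be evaluated exactly with $O(\dim x)$ arithmetic operations. On dyadic inputs and targets, bit lengths grow by a constant factor plus $O(\log\dim x)$.

*Proof.* If $\chi_t>0$, then $E_{t-1}<1/4<e_t$. This holds for at most one $t$. The other $\chi_t$ vanish together with their first two derivatives. So only one target is used at any point. Since $f$ is piecewise polynomial of bounded degree with dyadic coefficients, claims 2 and 4 follow.

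The value bounds follow from $\psi_t\le2$ and $\rho(u)\ge u-2$. For $d_i\le1/2$ we have $2d_i\le e_i\le6d_i$, and hence $\|\nabla e_i\|^2\le144d_i\le72e_i$. For larger $d_i$, $\nabla e_i=0$. Thus $\|\nabla E_{t-1}\|^2\le18$ wherever $\chi_t>0$. The Hessians of $E_{t-1}$ and of the separable terms are block diagonal with bounded blocks. The first two derivatives of $\psi_t$ are $O(\delta^{-2})$. The product rule now gives claim 1.

For claim 3, let $\|v\|\le1$ and $d=\|y-v\|^2$. If $\rho'(\|y\|^2)>0$, then $\|y\|>1$, so $2\langle y,y-v\rangle\ge d$. Pairing the gradient with $y-v$ gives, for any differentiable $g$,
$$\big\|\nabla_y[g(d)+\rho(\|y\|^2)]\big\|\ge\sqrt d\,\big[2g'(d)+\rho'(\|y\|^2)\big].\tag{4}$$
Let $\mu(d)=\frac3{16}(1-d/16)_+^2$, the derivative of $-b(d/16)$. Then
$$2\mu(d)+\rho'(\|y\|^2)\ge1/14.\tag{5}$$
Indeed, the first term suffices for $d\le9$, and the second equals one for $d>9$.

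Since $0\le\phi'\le15/8$, we also have $\partial f/\partial e_i\ge16-4\cdot\frac{15}8\cdot2=1$.

Now suppose $\|\nabla f\|<\delta/30$, and let $t$ be the first index with $e_t\ge1/2$. For $i<t$, we have $\partial f/\partial d_i\ge6(1-2d_i)^2\ge3$. By (4), $\|\nabla_{y_i}f\|^2\ge36d_i\ge6e_i$. Hence $E_{t-1}\le1/8$ and $\chi_t=1$.

Applying (4) and (5) to $z$ gives $\sqrt{\ell_t}\le14\|\nabla f\|<\delta/2$. Therefore $b(\ell_t/\delta^2)\ge27/64$. If $t<N$, then $d_t\ge1/12$, and the same two inequalities give
$$\|\nabla_{y_t}f\|\ge\frac1{\sqrt{12}}\cdot\frac{27}{64}\cdot\frac1{14}>\frac1{120},$$
a contradiction. So $t=N$, which proves claim 3. ∎

**Lemma A.2.** Fix the targets and draw the keys independently and uniformly. Consider an algorithm that makes at most $Q$ first-order queries to $f$, the last being its output. Except with probability $QNe^{-m/4}$, the following holds. If the output has $\|\nabla f\|<\delta/30$, then there are $N$ separate queries $x^{(1)},\dots,x^{(N)}$, ending with the output, such that $\|z^{(t)}-P_t\|<\delta$ for every $t$.

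*Proof.* Keep a counter $i$, initially zero. A query *opens* stage $i+1$, and increments the counter, if $i<N$ and $\ell_{i+1}<\delta^2$. It is *lucky* if $d_t<1/2$ for some $t$ with $i<t<N$. Here and below, $i$ is the value before the query.

Consider a modified oracle that answers as if $e_t$ were identically one for all $t>i$. It agrees with the true oracle on every query that is not lucky. In its answer, $\chi_t=0$ for $t\ge i+2$. The key $v_{i+1}$ appears only in the term containing $b(\ell_{i+1}/\delta^2)$, which vanishes with its gradient unless the query opens that stage.

Against this oracle, the keys of unopened stages therefore remain uniform given the history. For fixed $y$, the event $\|y-v\|^2<1/2$ requires $\langle y/\|y\|,v\rangle>1/\sqrt2$. By Hoeffding's inequality, it has probability at most $e^{-m/4}$. The two runs agree until the first lucky query, so a lucky query occurs with probability at most $QNe^{-m/4}$.

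Suppose none occurs and the output has a small gradient. By Lemma A.1(3), stages $1,\dots,N-1$ must have been opened before the output, and the output has $\ell_N<\delta^2$. ∎

### A.5 Embedding in the Stiefel Manifold

Let $1\le h\le\min\{p,n/2\}$ and $0\le2w<h$. Let $m$ be the least power of four that is at least $36\ln n$.

Write the first $h$ columns of $X$ as $\binom TZ$, with $T\in\mathbb R^{h\times h}$. Let $J$ project $\mathbb R^h$ onto its first $2w$ coordinates, and put $S=(T-I)J$. For a scale $s$, let $x$ list the entries of $Z/s$ and of the first $2w$ columns of $S/s$.

Take the $y_t$ to be disjoint groups of entries in the last $h-2w$ columns of $Z/s$. Let $z$ consist of all other entries of $x$. The targets are supported on the first $2w$ columns of $Z$.

Let $c_1$ be the largest power of two that is at most $1/(15\Lambda)$. Let $s$ be a power of two in $[s_0,4s_0]$, where
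$$s_0=\frac{2400}{c_1\delta}\cdot\frac\epsilon L\,h^{1/2-1/q}.$$
Define
$$F(X)=c_1L\,\big[1-b(s^2f(x))\big].$$

**Lemma A.3.** There is $c=c(\delta)>0$ with the following property. Suppose
$$\Delta\le L,\qquad 1\le N\le cKh^{2/q-1},\qquad Nm\le(n-h)(h-2w).$$
Then $F$ satisfies Assumption 5.1, and every solution has $\|\nabla f(x)\|<\delta/30$.

*Proof.* Since $f\ge0$, smoothness gives $\|\nabla f\|^2\le2\Lambda f$. The derivatives of $F$ vanish where $s^2f\ge1$. Hence $\|\nabla F\|\le3c_1L\sqrt{2\Lambda}\le L$ and $\|\nabla^2F\|_\infty\le15c_1L\Lambda\le L$.

Put $\zeta=\delta/(400\Lambda)$, and choose $c$ so that $Ns^2\le c_1\zeta^2\Delta/(7L)$. Then $F\ge0$ and $F(X_0)\le48c_1LNs^2\le4LNs^2\le\Delta$. This verifies Assumption 5.1.

Let $X$ be a solution. As $s\ge\epsilon/L$, we have $F(X)\le5LNs^2$. Since $1-b(u)\ge\min\{u,1\}$, it follows that $s^2f\le5\zeta^2/7$. Lemma A.1(1) then gives $s\|x\|\le\zeta$. We also have $\nu/s\le s\le\zeta$.

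Arrange $\nabla f$ as an $n\times p$ matrix $G$. Its first $h$ columns are $\binom{G_T}{G_Z}$ and its other columns vanish. By Lemma A.1(2), $G_T=\alpha S/s$ and $\alpha\|z\|\le\|G\|+\Lambda$.

Put $V=GX^\top-XG^\top$. Then $W(X)=\frac32c_1Ls(1-s^2f)^2V$. This matrix has rank at most $2h$, so $\|W\|\le(2h)^{1/2-1/q}\epsilon$. The choice of $s$ gives $\|V\|\le\delta/600$.

Using $ST^\top-TS^\top=S-S^\top$, we find two blocks of $V$:
$$V_{11}=G_T-G_T^\top,\qquad V_{21}=G_ZT^\top-ZG_T^\top.$$
Near feasibility gives $\|T^\top T+Z^\top Z-I\|\le\nu$. Hence $\sigma_{\min}(T)\ge1/2$, and
$$\|G_Z\|\le2\|V\|+2\zeta\|G\|.$$
Multiplying the feasibility residual by $J$ on both sides gives
$$\|JS+S^\top J\|\le\nu+\|S\|^2+\|ZJ\|^2\le\nu+\zeta s\|z\|.$$
Any matrix with $A=AJ$ satisfies
$$A=\tfrac12(JA+A^\top J)+\tfrac12J(A-A^\top)J+(I-J)(A-A^\top)J.$$
The last two terms use disjoint blocks of $A-A^\top$. Taking $A=G_T$ therefore gives
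$$\|G_T\|\le\|V\|+\alpha(\nu/s+\zeta\|z\|)\le\|V\|+\zeta\|G\|+2\Lambda\zeta.$$
Add the bounds on $G_Z$ and $G_T$, and use $3\zeta\le1/2$. This gives $\|G\|\le6\|V\|+4\Lambda\zeta\le\delta/50$. ∎

A query to $F$ can be answered from one query to $f$. Also, $QNe^{-m/4}\le1/n$ when $Q\le n^6$. Lemmas A.2 and A.3 therefore give the following.

**Corollary A.4.** Under the conditions of Lemma A.3, run a method with at most $n^6$ queries on $F$, with random keys. With probability at least $1/2$, it succeeds and makes separate queries $X^{(1)},\dots,X^{(N)}$, ending with its output, such that $\|z^{(t)}-P_t\|<\delta$ for all $t$.

### A.6 Proof of Theorem 5.7

For part 1, apply Corollary A.4 with $\delta=1/32$, $h=1$, $w=0$ and zero targets.

For part 2, take $h=\lfloor p/2\rfloor$ and $w=\lfloor p/6\rfloor$. For small enough $c$, (3) implies the conditions of Lemma A.3. We may assume $\mathcal T\le n^6$, since otherwise schoolbook multiplication suffices. Corollary A.4 then gives $\mathcal T\ge Nnp$. Splitting the inputs into $O(1)$ blocks reduces the task to matrices of size $(n-h)\times w$.

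**Step 1: products of perturbed factors.** Let $A_t,B_t$ be dyadic matrices of norm at most $1/2$. Use the targets $P_t=[A_t\ B_t]$, draw the keys, and simulate the method. By Lemma A.1(4), each query is answered in time $\tilde O(np)$. The simulation therefore takes time $\tilde O(\mathcal T)$.

Record the queries that open stages $1,\dots,N-1$, together with the output. Check their distances to the targets. Check their feasibility with the test of Freivalds (1977): require $\|(X^\top X-I)g\|\le\sqrt p\,\nu$ for $O(\log n)$ random sign vectors $g$.

A nearly feasible matrix always passes. If some entry of $X^\top X-I$ exceeds $\sqrt p\,\nu$ in absolute value, each test rejects with probability at least $1/2$. By Corollary A.4, $O(\log n)$ repetitions produce an accepted run with high probability. When $N=1$, only the output is used, so the other queries need not be feasible.

Fix $t$ and drop it from the notation. The first two blocks of $w$ columns of the recorded query are $I_1+sD_1$ and $I_2+sD_2$, where $I_1,I_2$ are the corresponding blocks of $X_0$. Write
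$$D_1=\binom{S_1}{\tilde A},\qquad D_2=\binom{S_2}{\tilde B}.$$
Each of $S_1$, $S_2$, $A-\tilde A$ and $B-\tilde B$ has norm below $\delta$.

The matrix $C=-(I_1^\top D_2+D_1^\top I_2)/s$ can be read off in time $\tilde O(p^2)$. Expanding the off-diagonal block of $X^\top X-I$ shows that $C$ equals $D_1^\top D_2$ up to entrywise error $\sqrt p\,\nu/s^2\le n^{-5/2}$. With the same error,
$$A^\top B\approx C-S_1^\top S_2+(A-\tilde A)^\top B+\tilde A^\top(B-\tilde B).\tag{6}$$

**Step 2: refinement.** The three products on the right of (6) are $4\delta$ times the products of the pairs
$$\Big(\frac{S_1}{2\delta},\frac{S_2}2\Big),\qquad\Big(\frac{A-\tilde A}{2\delta},\frac B2\Big),\qquad\Big(\frac{\tilde A}2,\frac{B-\tilde B}{2\delta}\Big).$$
All six factors have norm at most $1/2$. Since $h\le n-h$, the first pair can be padded with zero rows. So one batch of $N$ products reduces to three batches of the same kind.

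Recurse to depth $i$ and return zero at the leaves. This uses Step 1 at most $3^i$ times. The entrywise error satisfies $\mathrm{err}_0\le1$ and $\mathrm{err}_i\le n^{-5/2}+12\delta\,\mathrm{err}_{i-1}$. Hence
$$\mathrm{err}_i\le2n^{-5/2}+(12\delta)^i.$$
Take $i=\lceil3\log n/\log(1/(12\delta))\rceil$. Bit lengths remain polylogarithmic, because queries have a fixed precision and each level adds $O(1)$ bits.

Divide the original zero-one inputs by a power of two in $[2n,4n)$. After scaling back, the error is at most $48n^{-1/2}<1/2$, so rounding gives the exact products. Finally, choose $\delta$ so small that $3^i=O(n^{\eta/2})$. The total time is $O(n^\eta\mathcal T)$. ∎

### A.7 Proof of Theorem 5.9

Theorem 5.5 gives the upper bound, and Theorem 5.7(1) gives $\tau\ge2$.

Fix $\eta>0$. Apply Theorem 5.7(2) with $N=1$, $\Delta=L$ and $K=\Theta_\eta(n^{1-2/q})$. A method with time $O(Kn^\tau)$ then multiplies $n\times n$ matrices in time $O(n^{\tau+1-2/q+\eta})$. Letting $\eta\to0$ gives $\tau\ge\omega-1+2/q$. ∎

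### A.8 Proof of Theorem 5.10

The upper bound is Theorem 5.5 with the rectangular blocks of Section 4.

For the converse, the range of $\kappa$ allows $N=\Theta(p^{\kappa-1+2/q})$ in (3). The assumed time is then $\mathcal T=O(Np^{\omega_a-c})$. We use the standard passage from many small products to one large product (Schönhage, 1981).

Fix $\eta>0$. Choose a constant $u\ge2$ and a rational bilinear algorithm of format $u\times\lceil u^a\rceil\times u$ with $\varrho\le u^{\omega_a+\eta}$ multiplications. Choose $i$ with $\varrho^i\le N<\varrho^{i+1}$, and put $P=u^ip$.

After clearing denominators, $i$ levels of recursion reduce a $P\times P^a\times P$ product to at most $N$ products of format $p\times n\times p$, with $O(\log n)$-bit entries. The linear combinations cost $\tilde O(Nnp)\le\tilde O(\mathcal T)$. Split the entries into bits and apply Theorem 5.7(2). Since $p\le P\le p^{a+2}$, the total time is
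$$\tilde O\big(p^{a\eta}\varrho^ip^{\omega_a-c}\big)\le\tilde O\big(P^{\omega_a+(a+1)\eta-c/(a+2)}\big).$$
For small $\eta$, this exponent is below $\omega_a$. Consecutive attainable values of $P$ have bounded ratio, so padding handles all sizes. ∎

### A.9 Proof of Theorem 5.11

Take $\delta=1/32$, $h=\lfloor p/2\rfloor$ and $w=\lfloor p/6\rfloor$. The targets are supported on $d=2w(n-h)\ge np/12$ entries. Let each target range over the $2^d$ patterns with entries $\pm d^{-1/2}$.

Suppose the method uses at most $R$ planar steps. We may assume $R\le n^5$, since otherwise the bound already holds. Repeated queries at the same matrix can be omitted, so there are at most $n^6$ queries. Corollary A.4 uses no restriction on computation. Hence, for each of the $2^{Nd}$ target sequences, some trajectory has $N$ iterates with $\|z^{(t)}-P_t\|<\delta$.

Describe this trajectory by the side, plane, determinant and angle of each step, together with the $N$ marked times. Round the angles to accuracy $\delta s/((R+1)\sqrt p)$. This moves each iterate by at most $\delta s$ in Frobenius norm. Since $1/s\le n^{O(1)}$, there are at most $n^{O(R+N)}$ descriptions.

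A description determines each target to within $2\delta$. Two patterns at distance at most $4\delta=1/8$ differ in at most $d/256$ positions. So each description fits at most $2^{Nd/2}$ target sequences, and
$$2^{Nd}\le n^{O(R+N)}\,2^{Nd/2}.$$
Since $d/\log n\to\infty$, this gives $R=\Omega(Nnp/\log n)$. Taking the largest $N$ allowed by (3), and charging $\Omega(p)$ per step, gives the flop bound. ∎
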